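# THE MINIMAX RATE OF DIFFERENTIALLY PRIVATE WORST-CASE RATIO ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise worst-case ratio analysis (PWCRA) chooses an $m$-dimensional subspace of $\mathbb R^d$ that maximizes the smallest pairwise Fisher ratio among $C$ classes. A recent paper makes this criterion differentially private, but its utility bound is never positive and comes with no lower bound. We determine the fraction of the optimum that privacy must cost. Let $\nu$ be the relative influence of one record on the class statistics, and let $\psi(k)=\min\{k,\sqrt{k\log(1/\delta)}\}/\varepsilon$. For $2\le m\le d/2$ the minimax relative loss is $\min\{1,\psi(d)\nu\}$ up to absolute constants, under both approximate and pure privacy. For $m=1$ the rate is different. The dimension enters at second order, and the loss is $\min\{1,\psi(\min\{d,C-2\})\nu+\psi(d)^2\nu^2\}$, up to a factor of at most $\log C$ in the linear term. The faster rate is attained by the point of least norm in a privately computed convex set. Neither upper bound needs an eigengap or a bound on the condition number.

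## 1 INTRODUCTION

A projection that separates classes well on average may still merge two of them. Worst-case ratio analysis [20] prevents this by scoring a subspace on its least separated pair. The subspace depends on individual records, so publishing it calls for differential privacy (DP) [9].

The closest earlier work is [1]. Its method, DP-ESRA, adds Gaussian noise to the class statistics and optimizes a smoothed criterion. Its main utility result, Theorem 4.5, says that a global optimizer has worst-case ratio at least
$$\mathrm{OPT}-2\Xi-\tau\log K,\qquad \Xi=\frac{e_b+\kappa(2e_w+\lambda_{\rm reg})}{\lambda_{\rm reg}}.\tag{1}$$
Here $e_b$ and $e_w$ bound the noise, $\lambda_{\rm reg}$ is a ridge, $\tau$ is a temperature, $K=\binom C2$, and $\kappa$ bounds every ratio. Since $\Xi\ge\kappa\ge\mathrm{OPT}$, the guarantee (1) is never positive. The order of magnitude displayed for $\Xi$ in [1] omits the term responsible.

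Repairing (1) is not difficult. The harder question is what the best private algorithm can achieve. Optimal or nearly optimal rates are known for principal components [5, 11], covariance release [7, 8], sliced inverse regression [21], convex risk minimization [2] and convex worst-group risk [22]. They do not answer this question. A good subspace need not reveal the covariances, so lower bounds for covariance release do not transfer. The quadratic rate for strongly convex averages [2] does not apply to a minimum of ratios. We know of no earlier lower bound for private PWCRA.

Our contributions are the following.

(i) **A relative utility bound.** One release of the statistics gives loss $O(\psi(d)\nu)$ for every $m$, including when $\delta=0$ (Theorem 3.3).

(ii) **A faster rate for one direction.** For $m=1$ a new algorithm replaces $d$ by $C\log C$ in the first-order term (Theorem 4.2).

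(iii) **Lower bounds for all private algorithms.** The first bound is optimal up to constants for $2\le m\le d/2$. The second is optimal up to constants when $C=O(1)$ or $C\gtrsim d$, and up to $\log C$ otherwise (Theorem 5.3).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, $\|t\|_A^2=t^TAt$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The standard basis is $e_0,\dots,e_{d-1}$, and $\mathcal S=\{T\in\mathbb R^{d\times m}:T^TT=I\}$. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants only.

## 2 PROBLEM FORMULATION

A dataset consists of $n$ labelled records in the unit ball. Any other public radius reduces to this case by scaling. Class $k$ has size $n_k$, mean $\mu_k$ and scatter $\Sigma_k=\sum(x-\mu_k)(x-\mu_k)^T$, the sum running over the class. Put $\mu_{ij}=\mu_i-\mu_j$ and $S_{ij}=\Sigma_i+\Sigma_j$. The criterion is
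$$r_{ij}(T)=\frac{\|T^T\mu_{ij}\|^2}{\operatorname{tr}(T^TS_{ij}T)},\qquad \Phi(T)=\min_{i<j}r_{ij}(T),\qquad \mathrm{OPT}=\max_{T\in\mathcal S}\Phi(T).$$
The *loss* of $T$ is $1-\Phi(T)/\mathrm{OPT}$.

**Assumption 1.** *For a public integer $N\ge1$ and public $\lambda,s>0$, all classes and pairs satisfy*
$$n_k\ge N,\qquad S_{ij}\succeq\lambda I,\qquad m\lambda\,\mathrm{OPT}\ge s^2 .$$

Every dataset admitted in [1] with $\mathrm{OPT}>0$ satisfies this for some $N,\lambda,s$. Necessarily $s\le2$. The assumption is used only for utility. Privacy is required for all datasets that differ by the replacement of one labelled record.

Throughout, $0<\varepsilon<1$, $0\le\delta\le1/e$, and
$$\nu=\frac1\lambda+\frac1{Ns},\qquad \psi(k)=\frac{\sqrt{k\min\{k,\log(1/\delta)\}}}{\varepsilon},$$
with $\log(1/0)=\infty$. The *minimax loss* $\alpha^\star$ is the infimum of all $\alpha$ for which some $(\varepsilon,\delta)$-DP algorithm has loss at most $\alpha$, with probability at least $0.99$, on every dataset satisfying Assumption 1.

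## 3 ONE RELEASE, FOR EVERY TARGET DIMENSION

### 3.1 THE MECHANISM

Fix $\gamma\in(0,1/2)$ and put $D=d+\log(C/\gamma)$. For each class let $M_k=\sum\binom1x\binom1x^T$. We release the matrices $M_k+E_k$, with independent symmetric noise chosen as follows.

- If $\log(1/\delta)<D$, the entries of $E_k$ on and above the diagonal are independent $\mathcal N(0,\sigma^2)$, where $\sigma=4\sqrt{2\log(1.25/\delta)}/\varepsilon$. This is the noise used in [1, 11].
- Otherwise $E_k$ has density proportional to $\exp(-\varepsilon\|E_k\|_*/4)$. This is the $K$-norm mechanism [12] for the nuclear norm, whose spectral accuracy is due to d'Orsi and Novikov [7].

From the released counts, sums and second moments we form $\hat\mu_k$ and $\hat\Sigma_k$ by the usual formulas. These give $\hat\mu_{ij}$, $\hat S_{ij}$ and $\hat\Phi$. Whenever a step of an algorithm below is undefined for the values released so far, the algorithm returns a fixed element of $\mathcal S$.

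**Lemma 3.1 (Privacy and accuracy).** *The release is $(\varepsilon,\delta)$-DP. Suppose that Assumption 1 holds and $\psi(D)\nu$ is below a sufficiently small constant. With probability at least $1-\gamma$, for all $k$,*
$$\|\hat\mu_k-\mu_k\|\le\eta s,\qquad\|\hat\Sigma_k-\Sigma_k\|\le\eta\lambda,\qquad \eta=O(\psi(D)\nu).\tag{2}$$
*If the noise is Gaussian and $U$ is a finite set of unit vectors fixed in advance, then outside a further event of probability $\gamma$, for all $k$ and $t\in U$,*
$$\frac{|\langle\hat\mu_k-\mu_k,t\rangle|}{s}+\frac{|t^T(\hat\Sigma_k-\Sigma_k)t|}{\lambda}\lesssim\sigma\nu\sqrt{\log(C|U|/\gamma)}\tag{3}$$
*(for the proof, see Appendix A).*

### 3.2 UTILITY

Put $\varphi(T)=\sqrt{m\lambda\Phi(T)}/s$, so that $\varphi^\star=\max\varphi\ge1$. The quantity that is stable under perturbation is $\log(1+\varphi)$.

**Lemma 3.2 (Logarithmic stability).** *If $u,u'\ge0$, $v,v'\ge1/2$, $|u-u'|\le\xi$ and $|v-v'|\le\xi$, then*
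$$\big|\log(1+u/\sqrt v)-\log(1+u'/\sqrt{v'})\big|\le3\xi$$
*(for the proof, see Appendix A).*

**Theorem 3.3 (Relative utility).** *Under Assumption 1, with probability at least $1-\gamma$, every $\hat T$ with $\hat\Phi(\hat T)\ge\max\hat\Phi-\rho_0$ satisfies*
$$\Phi(\hat T)\ge\big(1-O(\psi(D)\nu)\big)\mathrm{OPT}-\rho_0$$
*(for the proof, see Appendix A).*

A global optimizer of the smoothed criterion has $\rho_0=\tau\log K$ by [1, Proposition 3.2]. The eigenvalue clipping of DP-ESRA at most doubles $\eta$, and its ridge adds $\lambda_{\rm reg}/\lambda$. In the Gaussian case the theorem therefore covers DP-ESRA whenever $\lambda_{\rm reg}\lesssim\psi(D)$.

## 4 A FASTER RATE FOR ONE DIRECTION

Let $m=1$. In this section and Appendix B, means are divided by $s$ and scatters by $\lambda$. Thus $S_{ij}\succeq I$ and
$$\varphi(t)=\min_{i<j}\frac{|\langle\mu_{ij},t\rangle|}{\|t\|_{S_{ij}}},$$
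which does not depend on the length of $t$.

Theorem 3.3 pays for the noise in every direction at once. The noise along one optimal direction is described by only $2C$ numbers. We account for those numbers and absorb the remaining noise by curvature. Split
$$S_{ij}=A_{ij}+B_i+B_j,\qquad A_{ij}=\hat S_{ij}-\tfrac12I,\qquad B_k=\Sigma_k-\hat\Sigma_k+\tfrac14I.$$
The matrices $A_{ij}$ are public after the release. If (2) holds with $\eta\le1/8$, then $A_{ij}\succeq0$ and $\frac18I\preceq B_k\preceq\frac38I$.

Take an ordering $\pi$ of the classes, a level $\rho>0$, and a correction $y=(a,b)\in Y=[-1,1]^C\times[\frac14,1]^C$. Let $\mathcal F(\pi,\rho,y)$ be the convex set of all $t$ with $\|t\|\le1$ such that
$$\langle\hat\mu_{ij},t\rangle+a_i-a_j\ \ge\ \rho\sqrt{t^TA_{ij}t+b_i^2+b_j^2}\qquad\text{whenever $i$ comes after $j$ in $\pi$}.\tag{4}$$
The mismatch between the correction and the data at $t$ is
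$$\operatorname{res}(t,y)=\max_k\max\big\{|\langle\mu_k-\hat\mu_k,t\rangle-a_k|,\ \|t\|_{B_k}-b_k\big\}.$$

**Lemma 4.1 (The point of least norm).** *Suppose that (2) holds, $\rho\ge1/2$, and $\eta,\zeta$ are below a sufficiently small constant. If some $t^\circ\in\mathcal F(\pi,\rho,y)$ has $\operatorname{res}(t^\circ,y)\le\zeta$, then the point $\tilde t$ of least norm in $\mathcal F(\pi,\rho,y)$ is nonzero and*
$$\varphi(\tilde t)\ge\rho\big(1-O(\zeta+\eta^2)\big)$$
*(for the proof, see Appendix B).*

The algorithm never has to find $t^\circ$. It only has to choose $(\pi,\rho,y)$, and the privacy cost of that choice does not involve $d$.

**Theorem 4.2 (Utility for one direction).** *Let $m=1$ and $J=C\log C+\log(1/\gamma)$. There is an $(\varepsilon,\delta)$-DP algorithm whose loss under Assumption 1 is, with probability at least $1-\gamma$,*
$$O\big(\psi(\min\{J,D\})\,\nu+\psi(D)^2\nu^2\big).$$
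*For $C=2$ the first term can be omitted (for the proof, see Appendix B).*

## 5 LOWER BOUNDS AND THE MINIMAX RATE

The lower bounds start from an average that no private algorithm can align with. The next lemma is a form of the fingerprinting method [3, 4, 10], combined with the replication argument of Steinke and Ullman [18].

**Lemma 5.1 (A hidden average).** *Let $d\ge8$, $1\le p\le d$ and $\delta\le(\varepsilon/d)^2$. There are an integer $h$ with $\psi(p)\lesssim h\le\psi(p)$ and a random sequence $z_1,\dots,z_h\in\{\pm1/\sqrt p\}^p$ with the following properties. Its average $z$ has independent symmetric coordinates. If a dataset is built from the sequence so that changing one $z_l$ changes at most two records, then every $(\varepsilon,\delta)$-DP output $u\in\mathbb R^p$ with $\|u\|\le1$ satisfies*
$$\mathbb E\big[\|z\|_1/\sqrt p-\langle u,z\rangle\big]\ge1/5$$
*(for the proof, see Appendix C).*

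We hide this average either in a scatter or in a mean. From now on assume
$$d\ge8,\quad m\le\frac d2,\quad s\le\frac1{100C},\quad\delta\le\Big(\frac\varepsilon d\Big)^2,\quad n\ge30C\big(N+dm\lambda+d\psi(d)\big).\tag{5}$$
The scatter construction uses a cross-moment block, as the covariance lower bounds of [8] do.

**Lemma 5.2 (Embedding).** *Assume (5) and fix $\beta\in(0,1/2)$. Identify $\mathbb R^p$ with a coordinate subspace $\mathcal Z$ of $\mathbb R^d$. Fix*

- *orthonormal vectors $w_1,\dots,w_q$ with $1\le q\le m$;*
- *a matrix $H\succeq0$ with $\operatorname{tr}H\le2d$;*
- *vectors $c_2,\dots,c_C$ of norm at most $11C$.*

*Let $z=z^{(1)},\dots,z^{(q)}$ be the averages of independent sequences from Lemma 5.1. There are a deterministic $\theta$ with $\beta\min\{1,\psi(p)\nu\}\lesssim\theta\le\beta$ and a dataset of size $n$ with $n_k\ge N$ and $S_{ij}\succeq\lambda I$, in which each sequence element affects at most two records. Its statistics are*
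$$\mu_1=0,\quad\Sigma_1=0,\qquad\mu_k=4sc_k,\quad\Sigma_k=2\lambda(I+mH)\quad(k\ge2),$$
*except for one of the following changes, in which $R\succeq0$:*

**(S)** *$\Sigma_2=2\lambda(I+mH-\theta E+R)$, where $E=\sum_a\big(w_az^{(a)T}+z^{(a)}w_a^T\big)$ and $\operatorname{tr}R\le\beta\theta q$.*

**(M)** *$\mu_1=-4s\theta z$ and $\Sigma_1=2\lambda R$, where $\operatorname{tr}R\le\beta\theta$.*

*Which change is made depends only on $h,N,\lambda,s$ (for the proof, see Appendix C).*

It remains to arrange the classes so that failing to align with $z$ forces a loss. For $m\ge2$ we construct an exact tie among subspaces that extends over $\Omega(d)$ dimensions, and $z$ breaks the tie at first order. For $m=1$ the ties come from the choice of ordering and extend over $\Omega(\min\{d,C\})$ dimensions. This gives the main result.

**Theorem 5.3 (Minimax rate).** *Assume (5) and $2\le C\le2^d$. If $m\ge2$, then*
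$$\alpha^\star\asymp\min\{1,\ \psi(d)\nu\}.$$
*If $m=1$, put $k_-=\min\{d,C-2\}$ and $k_+=\min\{d,(C-2)\log C\}$. Then*
$$\min\{1,\ \psi(k_-)\nu+\psi(d)^2\nu^2\}\ \lesssim\ \alpha^\star\ \lesssim\ \min\{1,\ \psi(k_+)\nu+\psi(d)^2\nu^2\}$$
*(for the proof, see Appendix D).*

As an example, take pure privacy and a fixed $C\ge3$. For a small target loss $\alpha$, the necessary and sufficient order of $\min\{\lambda,Ns\}$ is $d/(\varepsilon\alpha)$ when $m\ge2$. When $m=1$ it is only $d/(\varepsilon\sqrt\alpha)+1/(\varepsilon\alpha)$.

## 6 LIMITATIONS

For $m=1$ and $1\ll C\ll d$, a gap of at most $\log C$ remains. The results concern statistical cost and not running time. Theorem 3.3, like the theorem of [1], needs a near-global optimizer, and the algorithm of Theorem 4.2 enumerates the orderings of the classes. The lower bounds require (5) and use classes of unequal sizes. All guarantees concern the empirical criterion and not the test error.

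## 7 CONCLUSION

For $2\le m\le d/2$, a single release of the class statistics is minimax optimal for private PWCRA. For $m=1$, the dimension enters only at second order, and the first-order cost is set by the number of classes.

# SUPPLEMENTARY MATERIAL

Appendices A and B prove the upper bounds. Appendix C proves the two lemmas of Section 5, and Appendix D proves the main theorem.

## A PROOFS OF THE ONE-RELEASE RESULTS

### A.1 PROOF OF LEMMA 3.1

*Step 1, privacy.* A replacement removes one rank-one matrix of trace at most $2$ and adds another. The tuple $(M_k)$ therefore changes by at most $4$ in the sum of nuclear norms, and hence also in Frobenius norm. Privacy follows from the Gaussian mechanism [9, Theorem A.1] in the first case. In the second, the triangle inequality bounds the density ratio by $e^\varepsilon$.

*Step 2, the noise.* We claim that $\max_k\|E_k\|\lesssim\psi(D)$ with probability $1-\gamma$. For Gaussian noise this follows from the bound $\|E_k\|\lesssim\sigma(\sqrt{d+1}+x)$, which holds with probability $1-4e^{-x^2}$ [19, Corollary 4.4.8].

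For the second law we give a direct argument. By orthogonal invariance [6], the unordered eigenvalues of $\varepsilon E_k/4$ have density proportional to $\prod_{i<j}|x_i-x_j|\,e^{-\sum|x_i|}$. Given the others, $x_1$ has density proportional to $|Q(x)|e^{-|x|}$ for a polynomial $Q$ of degree $d$. Normalize so that $\max_{[-d,d]}|Q|=1$. The polynomial inequalities of Markov and Chebyshev [16] give
$$|Q'|\le d\ \text{ on }[-d,d],\qquad |Q(x)|\le(2|x|/d)^d\le4^de^{|x|/2}\ \text{ for }|x|\ge d.$$
By the first, $|Q|\ge1/2$ on a subinterval of length $1/(2d)$, so $\int|Q|e^{-|x|}\ge e^{-d}/(4d)$. By the second,
$$\Pr(|x_1|>y)\le16d(4e)^de^{-y/2}\qquad(y\ge d).$$
A union bound over the $C(d+1)$ eigenvalues proves the claim.

*Step 3, reconstruction.* Let $L=\begin{pmatrix}1&0\\-\mu_k&I\end{pmatrix}$. Then $\|L\|\le2$ and $LM_kL^T=\operatorname{diag}(n_k,\Sigma_k)$. Write $LE_kL^T=\begin{pmatrix}e&\xi^T\\\xi&F\end{pmatrix}$. This congruence shifts the reconstructed mean by $-\mu_k$ and preserves the reconstructed scatter, which is a Schur complement. Hence
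$$\hat\mu_k-\mu_k=\frac{\xi}{n_k+e},\qquad\hat\Sigma_k-\Sigma_k=F-\frac{\xi\xi^T}{n_k+e}.$$
Since $\psi(D)/N\le2\psi(D)\nu$ is small, Step 2 gives $|e|,\|\xi\|\le N/2$, and (2) follows.

For a fixed unit vector $t$, the two numerators in (3) are at most $2|\langle\xi,t\rangle|/N$ and $|t^TFt|+|\langle\xi,t\rangle|$. Under Gaussian noise, $\langle\xi,t\rangle$ and $t^TFt$ are centred Gaussians of variance $O(\sigma^2)$. A union bound gives (3). ∎

### A.2 PROOF OF LEMMA 3.2

On the stated domain, the partial derivatives of $\log(1+u/\sqrt v)$ are at most $1/\sqrt v\le\sqrt2$ and $1/(2v)\le1$ in absolute value. ∎

### A.3 PROOF OF THEOREM 3.3

The claim is trivial unless $\psi(D)\nu$ is small, so assume this and condition on (2). Apply Lemma 3.2 to
$$u=\|T^T\mu_{ij}\|/s,\qquad v=\operatorname{tr}(T^TS_{ij}T)/(m\lambda)\ge1$$
and their released versions, which differ from them by at most $2\eta$. Taking minima over pairs gives $|\log(1+\hat\varphi)-\log(1+\varphi)|\le6\eta$ on $\mathcal S$. As $1+\varphi\le2\varphi^\star$, we get $|\hat\varphi-\varphi|=O(\eta)\varphi^\star$. Hence $|\hat\Phi-\Phi|=O(\eta)\mathrm{OPT}$ uniformly. Apply this at $\hat T$ and at a maximizer of $\Phi$. ∎

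## B PROOFS OF THE RESULTS FOR ONE DIRECTION

### B.1 PROOF OF LEMMA 4.1

Put $\Delta=\|\tilde t-t^\circ\|$. The point $\tilde t$ is the projection of the origin onto a closed convex set containing $t^\circ$. Therefore
$$\|\tilde t\|^2+\Delta^2\le\|t^\circ\|^2\le1.$$
Since $\|B_k-\frac14I\|\le\eta$,
$$\|\tilde t\|_{B_k}^2\le\|t^\circ\|_{B_k}^2-\tfrac14\Delta^2+2\eta\Delta\le b_k^2+3\zeta-\tfrac18\Delta^2+8\eta^2.$$

Fix $i$ after $j$ in $\pi$. Set $V=(\tilde t^TA_{ij}\tilde t+b_i^2+b_j^2)^{1/2}$ and $x=\Delta/V$. Then $V^2\ge1/8$ and $x^2\le8$. The last display gives $\|\tilde t\|_{S_{ij}}^2\le V^2-\Delta^2/4+6\zeta+16\eta^2$. By concavity of the square root,
$$\|\tilde t\|_{S_{ij}}\le V\big(1-x^2/16+O(\zeta+\eta^2)\big).$$

For the numerator, (4) and the residual bound give $\langle\mu_{ij},\tilde t\rangle\ge\rho V-2\zeta-2\eta\Delta$. Using $\rho\ge1/2$ and $4\eta x\le x^2/16+64\eta^2$, we obtain
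$$\langle\mu_{ij},\tilde t\rangle\ge\rho V\big(1-x^2/16-O(\zeta+\eta^2)\big).$$
Since $1-x^2/16\ge1/2$, this is positive, so $\tilde t\ne0$. Dividing the two estimates proves the lemma. ∎

### B.2 PROOF OF THEOREM 4.2

We may assume that $\psi(D)\nu$ is sufficiently small.

*Two classes.* Return the direction of $\hat t=\hat S_{12}^{-1}\hat\mu_{12}$. Write $S=S_{12}$ and $g=S^{-1/2}\mu_{12}$, so that $\|g\|=\varphi^\star\ge1$. On (2),
$$S^{1/2}\hat t=\big(I+S^{-1/2}(\hat S_{12}-S)S^{-1/2}\big)^{-1}S^{-1/2}\hat\mu_{12}$$
lies within $O(\eta)\|g\|$ of $g$. The loss is the squared sine of the angle between these two vectors, so it is $O(\eta^2)$.

*More classes.* If $J\ge D$, use Theorem 3.3. Assume $J<D$, and let $\zeta$ be a sufficiently large constant times $\psi(J)\nu$. The algorithm accesses the data at most four times, each time with budget $(\varepsilon/4,\delta/4)$. The first access is the release of Section 3.1, with the noise law selected by the original $\delta$. Splitting the budget, and dividing $\gamma$ among a bounded number of failure events, changes only constants. If some $A_{ij}$ is not positive semidefinite, or if the level $\rho$ computed below is not positive, the algorithm returns a fixed vector.

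*Step 1, sensitivities.* For an ordering $\pi$ define
$$\varphi_\pi=\max_{\|t\|=1}\ \min_{i\text{ after }j}\frac{\langle\mu_{ij},t\rangle_+}{\|t\|_{S_{ij}}},\qquad\ell_\pi=\log(1+\varphi_\pi).$$
Then $\varphi^\star=\max_\pi\varphi_\pi$. To define $\ell_\pi$ and $\operatorname{res}$ on all datasets, use these conventions:

- Compute each mean with divisor $\max\{n_k,N\}$, and give an empty class zero scatter.
- Replace $t^TS_{ij}t$ by $\max\{t^TS_{ij}t,\|t\|^2\}$.
- Replace $t^TB_kt$ by $\max\{t^TB_kt,\|t\|^2/8\}$.

They change nothing under Assumption 1 and (2). In the original units, adding or deleting a record moves such a mean by at most $2/N$, and a scatter by at most $4$ in spectral norm. By Lemma 3.2, each $\ell_\pi$ has global sensitivity $O(\nu)$. With the first release fixed, so does $\operatorname{res}(t,y)$, uniformly over $\|t\|\le1$ and $y$.

*Step 2, the case $\log(1/\delta)<J$.* The noise is Gaussian and $\sigma\sqrt J\asymp\psi(J)$. Fix an optimal unit vector $t^\star$, and let $\pi^\star$ be the ordering it induces. Let $y_0$ have $a_k=0$ and $b_k=1/2$ for all $k$. By (3) with $U=\{t^\star\}$, we have $\operatorname{res}(t^\star,y_0)\le\zeta$ and, for $i$ after $j$,
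$$\langle\hat\mu_{ij},t^\star\rangle\ge(1-2\zeta)\varphi^\star\|t^\star\|_{S_{ij}},\qquad\|t^\star\|_{\hat S_{ij}}\le(1+\zeta)\|t^\star\|_{S_{ij}}.$$
Thus $t^\star\in\mathcal F(\pi^\star,\rho,y_0)$ whenever $0<\rho\le(1-3\zeta)\varphi^\star$.

Release $\max_\pi\ell_\pi$ by the Gaussian mechanism, subtract a suitable constant times $\zeta$, and call the result $\log(1+\rho)$. With probability $1-\gamma$,
$$(1-O(\zeta))\varphi^\star\le\rho\le(1-3\zeta)\varphi^\star.$$
For every $\pi$, compute the point of least norm in $\mathcal F(\pi,\rho,y_0)$. Let $U$ consist of the normalizations of those points that exist and are nonzero. By Lemma 4.1, some member of $U$ has $\varphi\ge(1-O(\zeta+\eta^2))\varphi^\star$.

Now release the statistics again with fresh Gaussian noise, and return the member of $U$ with the largest released value of $\varphi$. Since $|U|\le C!$, (3) and Lemma 3.2 show that all these values are accurate to $O(\zeta)\varphi^\star$. The loss is $O(\zeta+\eta^2)$.

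*Step 3, the case $\log(1/\delta)\ge J$.* Here $\psi(J)=J/\varepsilon$. Select $\pi$ by the exponential mechanism [15] with score $\ell_\pi$. With probability $1-\gamma$ its score is within $O(\nu\log(C!/\gamma)/\varepsilon)=O(\zeta)$ of the maximum. Release $\ell_\pi$ by the Laplace mechanism and shift it downwards as in Step 2. With probability $1-2\gamma$ these two accesses give
$$(1-O(\zeta))\varphi^\star\le\rho\le\varphi_\pi.$$

The set of pairs $(t,y)$ with $y\in Y$ and $t\in\mathcal F(\pi,\rho,y)$ is public, compact and convex. So is its projection $Y'$ onto the $y$ coordinates. On $Y'$ define
$$\Gamma(y)=\min_{t\in\mathcal F(\pi,\rho,y)}\operatorname{res}(t,y)\ge0.$$
By Step 1, $\Gamma(y)$ has sensitivity $O(\nu)$. Sample $y\in Y'$ with density proportional to $e^{-\chi\Gamma(y)}$, with respect to Lebesgue measure on the affine hull of $Y'$. A suitable $\chi\asymp\varepsilon/\nu$ makes this step $(\varepsilon/4)$-DP. Return the direction of the point of least norm in $\mathcal F(\pi,\rho,y)$.

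On (2), $\operatorname{res}$ is jointly convex, so its partial minimum $\Gamma$ is convex [17, Theorem 5.7]. Let $t_\pi$ attain $\varphi_\pi$, and define $y^\star$ by
$$a_k=\langle\mu_k-\hat\mu_k,t_\pi\rangle,\qquad b_k=\|t_\pi\|_{B_k}.$$
Then $y^\star\in Y$. At $(t_\pi,y^\star)$, condition (4) reads $\langle\mu_{ij},t_\pi\rangle\ge\rho\|t_\pi\|_{S_{ij}}$, which holds. Hence $y^\star\in Y'$ and $\Gamma(y^\star)=0$.

We now contract towards $y^\star$, as in the analyses of [2, 14]. Since $\dim Y'\le2C$,
$$\int_{Y'}e^{-\chi\Gamma(y)/2}dy\le\int_{Y'}e^{-\chi\Gamma((y+y^\star)/2)}dy\le4^C\int_{Y'}e^{-\chi\Gamma(y)}dy.$$
It follows that $\Pr(\Gamma(y)>x)\le4^Ce^{-\chi x/2}$. Thus $\Gamma(y)\le\zeta$ with probability $1-\gamma$, and Lemma 4.1 gives loss $O(\zeta+\eta^2)$.

In both cases privacy follows by adaptive composition. ∎

## C PROOFS OF THE LOWER-BOUND LEMMAS

### C.1 PROOF OF LEMMA 5.1

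Let $L=\min\{p,\log(1/\delta)\}\ge1$, $c=10^{-3}$ and $k=\lfloor cL/\varepsilon\rfloor$.

*Case 1, $k\ge1$.* Put $g=\lceil\sqrt{p/L}\rceil$ and $h=gk$. Then $c\psi(p)/2\le h\le2c\psi(p)$. Draw $\omega$ uniformly from $[-1,1]^p$. Given $\omega$, draw $y_1,\dots,y_g\in\{\pm1\}^p$ with mean $\omega$ and all coordinates independent. The sequence lists each $y_l/\sqrt p$ exactly $k$ times. Jensen's inequality gives $\mathbb E\|z\|_1/\sqrt p\ge\mathbb E|\omega_1|=1/2$.

The function $f(\omega)=\mathbb E[u\mid\omega]$ is a polynomial. Differentiating the likelihood gives
$$(1-\omega_j^2)\,\partial_jf_j=\mathbb E\Big[u_j\sum_l(y_{lj}-\omega_j)\,\Big|\,\omega\Big].$$
Put $W_l=\langle u,y_l-\omega\rangle$. Integration by parts yields $\sum_l\mathbb EW_l=2\,\mathbb E\langle u,\omega\rangle$. Therefore
$$\sqrt p\,\mathbb E\langle u,z\rangle=\Big(\frac12+\frac1g\Big)\sum_l\mathbb EW_l.\tag{6}$$

Changing $y_l$ changes at most $2k$ records. Group privacy applies with
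$$\varepsilon'=2k\varepsilon\le2cL,\qquad\delta'=2ke^{\varepsilon'}\delta\le(2cd/\varepsilon)\,\delta^{3/4}\le2c/\sqrt d.$$
Let $\mathsf P$ be the law of $W_l$. Let $\mathsf Q$ be the law of $\langle u',y_l-\omega\rangle$, where $u'$ is computed after resampling $y_l$ given $\omega$. Then $\mathsf P\le e^{\varepsilon'}\mathsf Q+\delta'$ on every event. Hoeffding's lemma bounds the moment generating function of $\mathsf Q$ at $x$ by $e^{x^2/2}$.

The measure $\mathsf P_0=\min\{\mathsf P,e^{\varepsilon'}\mathsf Q\}$ has mass $w\ge1-\delta'$. Jensen's inequality, optimized over $x$, bounds the mean of $\mathsf P_0/w$ by $\sqrt{2(\varepsilon'+\log(1/w))}$. Using $w^2\log(1/w)\le1-w$ and $|W_l|\le2\sqrt p$, we get
$$\mathbb EW_l\le\sqrt{2(\varepsilon'+\delta')}+2\sqrt p\,\delta'\le\sqrt{8cL}+4c.$$
Since $g\le2\sqrt{p/L}$, (6) gives $\mathbb E\langle u,z\rangle\le3\sqrt{8c}+12c<0.3$, as required.

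*Case 2, $k=0$.* Then $\varepsilon>c$ and $\log p\le L<1/c$, so $1\le\psi(p)=O(1)$. Take $h=1$ and $z$ uniform on $\{\pm1/\sqrt p\}^p$, so that $\|z\|_1/\sqrt p=1$. The datasets for $z$ and $-z$ differ in at most two records. Their output laws are thus $(2,4\delta)$-indistinguishable, and their total variation distance is at most $(e^2-1+8\delta)/(e^2+1)<0.8$. Averaging over the two signs gives $\mathbb E\langle u,z\rangle\le0.8$. ∎

### C.2 PROOF OF LEMMA 5.2

Put
$$n_1=\max\{N,h\},\qquad\theta=\frac\beta{16}\min\Big\{1,\frac h{\min\{\lambda,n_1s\}}\Big\}.$$
If $n_1=N$, the fraction in the braces is at least $h\nu/2$. If $n_1=h$, it is at least $1$. This gives the stated bounds on $\theta$.

Any scatter $\Sigma\succeq0$ can be realized around any mean $\mu$ with $\|\mu\|\le1/2$. For a unit eigenvector $v$ with eigenvalue $l$, use $\lceil2l\rceil$ pairs $\mu\pm av$ with a suitable $a\le1/2$. This takes at most $4\operatorname{tr}\Sigma+2d$ records. Further copies of $\mu$ change neither statistic. Since $\|4sc_k\|\le1/2$, this realizes all unchanged classes.

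*Change (S), made if $\lambda\le n_1s$.* Class 1 consists of $n_1$ zeros. Put $b=\sqrt{\theta\lambda/(\beta h)}\le1/4$. For all $a\le q$ and $l\le h$, give class 2 the two records
$$\mu_2\pm b\,(w_a-\beta z_l^{(a)}).$$
They lie in the unit ball and have mean $\mu_2$. Their total scatter is
$$\frac{2\theta\lambda}\beta\sum_aw_aw_a^T-2\theta\lambda E+2\lambda R,\qquad R=\frac{\beta\theta}h\sum_{a,l}z_l^{(a)}z_l^{(a)T}.$$
Here $\operatorname{tr}R=\beta\theta q$. Realize the remaining scatter $2\lambda(I+mH)-(2\theta\lambda/\beta)\sum_aw_aw_a^T\succeq\lambda I$ by fixed records.

*Change (M), made if $\lambda>n_1s$.* Put $b=4s\theta n_1/h\le\beta/4$. Class 1 consists of the records $-bz_l$ and $n_1-h$ zeros. Its mean is $-4s\theta z$, and $\operatorname{tr}\Sigma_1\le hb^2=4s\theta n_1b\le\beta\theta\lambda$.

In both cases $\Sigma_k\succeq\lambda I$ for every $k\ge2$, so $S_{ij}\succeq\lambda I$. After padding each class to size at least $N$, we have used at most $C(N+24dm\lambda+2d)+(d+1)h\le n$ records. Complete the dataset with copies of $\mu_2$. ∎

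## D PROOF OF THEOREM 5.3

The upper bounds are Theorems 3.3 and 4.2 with $\gamma=0.01$ and $\rho_0=0$. Indeed $D\asymp d$, and $J\asymp(C-2)\log C$ for $C\ge3$.

For the lower bounds, run any private algorithm on the random dataset of Lemma 5.2. We take $\beta$ to be a sufficiently small absolute constant. Constants in $O(\cdot)$ do not depend on $\beta$, and $\theta^2\le\beta\theta$.

### D.1 COMMON NOTATION

Let $\Pi$ be the projector onto $\mathcal Z$, and write $P=TT^T$. Define $f_{ij}\ge0$ by $f_{ij}^2=m\lambda r_{ij}/(8s^2)$, and let $f=\min f_{ij}$. Then
$$f_{12}^2=\begin{cases}\dfrac{\|Pc_2\|^2}{1+\langle P,H\rangle+\langle P,R-\theta E\rangle/m}&\text{under (S)},\\[3mm]\dfrac{\|P(c_2+\theta z)\|^2}{1+\langle P,H\rangle+\langle P,R\rangle/m}&\text{under (M)}.\end{cases}\tag{7}$$
In each construction we exhibit, for every value of the hidden sequences, a subspace with $f^2\ge1/8$. Hence Assumption 1 always holds.

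The *collinear layout* along $v$, where $\|v\|\le\sqrt5$, is $c_2=v$ and $c_k=4kv$ for $k\ge3$. Before the change (S) or (M), every other pair has at least four times the mean difference of pair $(1,2)$ and at most twice its scatter. So when $\|Pv\|\ge1/2$, the other pairs satisfy $f_{ij}^2\ge(8-O(\theta))f_{12}^2$, and $f=f_{12}$.

Each construction defines a gap $G\le2$ with $\mathbb EG\ge1/10$. Such a gap satisfies
$$\Pr(G\ge1/20)\ge1/40>0.01.\tag{8}$$
It therefore suffices to bound the loss from below on the event in (8). Averaging then gives a fixed dataset on which the algorithm fails with probability above $0.01$. Except in D.2, the gap is $G=\|z\|_1/\sqrt p-\langle u,z\rangle$ for some $u$ computed from the output.

We also use one observation. If $z'$ is computed from the output and $u=z'/\|z'\|$, with $u=0$ when $z'=0$, then
$$G\le\|z\|-\langle u,z\rangle\le2\|z-z'\|.\tag{9}$$

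### D.2 THE CASE $m\ge2$ UNDER (S)

Take $p=\lfloor d/2\rfloor$, $q=\lceil m/10^4\rceil\le m-1$, $H=0$, and the collinear layout along $e_0$. Choose $e_0$, the $w_a$ and $\mathcal Z$ mutually orthogonal.

Put $u_a=2\Pi Pw_a$. Then $\|u_a\|^2\le4(\|Pw_a\|^2-\|Pw_a\|^4)\le1$ and $\langle P,E\rangle=\sum_a\langle u_a,z^{(a)}\rangle$.

Let $Z$ be the matrix with columns $z^{(a)}$. The nonzero eigenvalues of $E$ are the nonzero singular values of $Z$ with both signs. Let $P^\star$ project onto $e_0$ and the top $m-1$ eigenvectors of $E$ in $e_0^\perp$. Since $q\le m-1\le d-1-q$, we have $\langle P^\star,E\rangle=\|Z\|_*$. Set
$$G=\frac{\|Z\|_*-\langle P,E\rangle}q\le2.$$

Let $\Omega$ be the off-diagonal part of $Z^TZ$. Independence and symmetry give $\mathbb E\|\Omega\|_F^2\le q(q-1)/p$. By the Hoffman–Wielandt inequality [13], the singular values $\sigma_a$ of $Z$ can be ordered so that $\sum_a(\sigma_a^2-\|z^{(a)}\|^2)^2\le\|\Omega\|_F^2$. The inequality $|x-y|\le|x^2-y^2|^{1/2}$ for $x,y\ge0$, with those of Hölder and Jensen, then gives
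$$\mathbb E\sum_a\big|\sigma_a-\|z^{(a)}\|\big|\le q^{3/4}\,\mathbb E\|\Omega\|_F^{1/2}\le q\Big(\frac{q-1}p\Big)^{1/4}\le\frac q{10}.$$
Applying Lemma 5.1 to each sequence, conditionally on the others, yields $\mathbb EG\ge1/5-1/10$.

On the event in (8), formula (7) gives
$$\frac{\Phi(T)}{\mathrm{OPT}}\le\frac{m-\theta\|Z\|_*+\beta\theta q}{m-\theta\langle P,E\rangle}\le1-\frac{\theta q(G-\beta)}{2m}.$$
The loss is thus $\gtrsim\theta$.

### D.3 THE CASE $m\ge2$ UNDER (M)

Keep $p=\lfloor d/2\rfloor$ and take $q=1$. Write $I=e_0e_0^T+e_1e_1^T+F+Q$, where $F$ and $Q$ are coordinate projectors of ranks $m-2$ and $d-m$. Place $\mathcal Z$ inside the range of $Q$. Use the collinear layout with
$$v=2e_0+e_1,\qquad H=2(e_0+e_1)(e_0+e_1)^T+Q.$$
The tie comes from the identity $vv^T-H+I=3e_0e_0^T+F$. Put $x=\|(I-P)e_0\|$ and $y=\|Pe_1\|^2$. Taking the inner product of the identity with $P$ gives
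$$1+\langle P,H\rangle\ge V:=\|Pv\|^2+3x^2,$$
with equality if the range of $P$ contains that of $F$.

Expanding $\|Pv\|^2$ shows that $|V-(4+y)|\le5x$. Since $\|Pv\|\ge2-\sqrt5x$, we also have $1\le V\le8$. Finally $|\langle Pe_0,z\rangle|\le x$. Formula (7) therefore gives
$$\begin{aligned}f_{12}^2&\le1+\frac{-3x^2+2\theta\langle Pe_1,z\rangle+4\theta x+\theta^2}V\\&\le1+\frac{2\theta\langle Pe_1,z\rangle}{4+y}-\frac38x^2+O(\theta x+\theta^2)\\&\le1+\frac{\theta\langle u,z\rangle}{2\sqrt5}+O(\theta^2),\qquad\text{where }u=\frac{4\sqrt5\,\Pi Pe_1}{4+y}.\end{aligned}$$
Here $\|u\|\le1$, because $\|\Pi Pe_1\|^2\le y(1-y)$ and $(4+y)^2-80y(1-y)=(4-9y)^2$.

For comparison, let $P^\star$ project onto $e_0$, the range of $F$, and the unit vector $\frac23e_1+\frac{\sqrt5}3z/\|z\|$. If $z=0$, use any unit vector of $\mathcal Z$ in place of $z/\|z\|$. Then $1+\langle P^\star,H\rangle=\|P^\star v\|^2=40/9$ and $\langle P^\star v,z\rangle=2\sqrt5\|z\|/9$. Hence
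$$f(P^\star)^2\ge1+\frac{\theta\|z\|}{2\sqrt5}-O(\beta\theta).$$
On the event in (8) the loss is again $\gtrsim\theta$. Together with D.2, this proves the theorem for $m\ge2$.

### D.4 THE QUADRATIC TERM FOR $m=1$

From here on $H=0$, $q=1$ and $w_1=e_0$. The output is a unit vector $t$, signed so that $t_0\ge0$.

Take $\mathcal Z=e_0^\perp$ and the collinear layout along $e_0$. Under either change, $S_{12}=2\lambda(I+O(\theta))$. The maximizer of $r_{12}$ is proportional to $S_{12}^{-1}\mu_{21}$, so after normalization it is
$$t^\star=e_0+\theta z+O(\beta\theta).$$
By D.1 it also maximizes $\Phi$, and $f(t^\star)=1+O(\theta)$.

The loss of $t$ is at least the squared sine of its angle with $t^\star$ in the $S_{12}$ inner product. This is at least half the squared Euclidean sine. If the loss is at most $\beta^2\theta^2$, then $\Pi t/\theta=z+O(\beta)$, and (9) gives $G<1/20$. By (8),
$$\alpha^\star\gtrsim\min\{1,\psi(d)^2\nu^2\}.$$

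### D.5 THE LINEAR TERM FOR $m=1$ AND $C\ge4$

Let $p=\min\{\lfloor(C-2)/2\rfloor,d-1\}\ge k_-/3$ and $\mathcal Z=\operatorname{span}(e_1,\dots,e_p)$. Take
$$c_2=e_0,\qquad c_{2j+1},c_{2j+2}=10j\,e_0\pm\sqrt{p/2}\,e_j\quad(1\le j\le p),\qquad c_k=10k\,e_0\quad(k>2p+2).$$
Then $f_{2j+1,2j+2}=\sqrt p\,|t_j|$, so $f(t)\le\|\Pi t\|$. Also $f_{12}=t_0+O(\theta)$.

Put $u=\Pi t/\|\Pi t\|$, with $u=0$ if $\Pi t=0$. When both $t_0$ and $\|\Pi t\|$ equal $2^{-1/2}+O(\theta)$, formula (7) gives
$$f_{12}(t)=t_0+\omega\theta\langle u,z\rangle+O(\beta\theta),\tag{10}$$
where $\omega=2^{-3/2}$ under (S) and $\omega=2^{-1/2}$ under (M).

Let $x=\omega\theta\|z\|_1/(2\sqrt p)$ and, with $\operatorname{sgn}0=1$, consider
$$(2^{-1/2}-x)\,e_0+(2^{-1/2}+x)\operatorname{sgn}(z)/\sqrt p.$$
This vector has norm $1+O(\theta^2)$. In its direction, pair $(1,2)$ and the pairs $(2j+1,2j+2)$ have value $2^{-1/2}+x+O(\beta\theta)$. All other pairs have value at least $3$. Thus $\max f\ge2^{-1/2}+x-O(\beta\theta)$.

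Suppose that the output has loss at most $\beta\theta$. Then $t_0$ and $\|\Pi t\|$ are both at least $2^{-1/2}-O(\theta)$. Their squares sum to at most $1$, so (10) applies. Using $t_0+\|\Pi t\|\le\sqrt2$,
$$f(t)\le\tfrac12\big(f_{12}(t)+\|\Pi t\|\big)\le2^{-1/2}+\tfrac12\omega\theta\langle u,z\rangle+O(\beta\theta).$$
Comparing this with $\max f$ gives $G=O(\beta)<1/20$. By (8), $\alpha^\star\gtrsim\min\{1,\psi(k_-)\nu\}$.

### D.6 THE LINEAR TERM FOR $m=1$ AND $C=3$

Take $p=1$ and $\mathcal Z=\operatorname{span}(e_0)$, and regard $z$ as a scalar. Let $c_2=e_0+e_1$ and $c_3=-e_0+e_1$. Up to $O(\theta)$, the three values $f_{ij}$ are $|t_0+t_1|$, $|t_0-t_1|$ and $\sqrt2t_0$. In particular $f(e_0)\ge1-O(\theta)$. A loss of at most $\beta\theta$ therefore forces $t_0=1-O(\theta)$ and $t_1=O(\theta)$.

Put $\iota=0$ under (S) and $\iota=1$ under (M). For $t$ in this range,
$$\begin{aligned}f(t)&=\min\{t_0+t_1+\theta z,\ t_0-t_1-\iota\theta z\}+O(\beta\theta)\\&=t_0+\tfrac{1-\iota}2\theta z-\big|t_1+\tfrac{1+\iota}2\theta z\big|+O(\beta\theta).\end{aligned}$$
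The unit vector in $\operatorname{span}(e_0,e_1)$ with $t_1=-\frac{1+\iota}2\theta z$ attains $1+\frac{1-\iota}2\theta z-O(\beta\theta)$. An output with loss at most $\beta\theta$ must therefore satisfy
$$-\frac{2t_1}{(1+\iota)\theta}=z+O(\beta).$$
By (9) and (8), $\alpha^\star\gtrsim\min\{1,\psi(1)\nu\}$.

For $C=2$ the linear term is zero. For $C\ge3$, taking the larger of the quadratic and linear lower bounds completes the proof. ∎
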